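# GENERIC SMOOTHNESS OF OPTIMAL POLICIES FOR IMPULSE CONTROL OF MULTIDIMENSIONAL NONDEGENERATE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu [*SIAM J. Control Optim.*, 48 (2009), pp. 594–617] proved that the value function of a nondegenerate impulse control problem is $C^1$, and deduced the form of the optimal policy in a one-dimensional model. We describe the optimal policy in every dimension $n\ge2$ for generic running costs. The diffusion is uniformly elliptic with smooth bounded coefficients, the discount rate is sufficiently large, and the transaction cost is coercive, strictly subadditive, and smooth away from the origin. For a residual set of smooth running costs, we show that the boundary of the continuation region is a $C^\infty$ hypersurface and that the optimal impulse is unique and depends smoothly on the state. The main step is a proof, in every dimension, of Schaeffer's conjecture on generic regularity for the obstacle problem, in the form in which the obstacle or the right-hand side is perturbed.

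**Key words.** impulse control, quasi-variational inequality, free boundary, generic regularity, Schaeffer's conjecture

**AMS subject classifications.** 49N25, 49N60, 35R35

## 1. Introduction.

A controller observes a diffusion in $\mathbb R^n$ and may shift it by vectors $\xi_i$ at stopping times $\tau_i$:

$$X(t)=x+\int_0^t\mu(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s)+\sum_{\tau_i\le t}\xi_i. \tag{1.1}$$

The aim is to minimize

$$\mathbb E_x\Big(\int_0^\infty e^{-rt}f(X(t))\,dt+\sum_i e^{-r\tau_i}B(\xi_i)\Big). \tag{1.2}$$

It is optimal to wait while the state lies in an open set $\mathcal C$ and to jump when it leaves [2]. The optimal policy therefore consists of two objects: the free boundary $\partial\mathcal C$ and the optimal impulse.

In the one-dimensional inventory model of Constantinides and Richard [5], these objects reduce to four numbers. Guo and Wu [14] proved that the value function is $W^{2,p}_{\rm loc}$ in any dimension, and recovered the four-number policy from this smooth fit. Their regularity theorem was extended to jump diffusions in [6, 1]. For $n\ge2$, however, it says little about the policy. Jain [15] obtained a structure theorem for the free boundary in a model with the Laplacian, a constant cost, and nonnegative impulses, but that theorem allows singular points.

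There are two difficulties. First, the obstacle in the associated variational inequality depends nonlocally on the solution, and it need not be smooth. Second, even a prescribed smooth obstacle can produce a very singular free boundary [21]. Schaeffer [20] conjectured in 1974 that such singularities are absent for generic data. For the Laplacian, this was proved by Monneau [18] when $n=2$ and by Figalli, Ros-Oton, and Serra [7] when $n\le4$. In higher dimensions, [7] shows that the singular set is generically $\mathcal H^{n-4}$-null. We know of no proof that it is generically empty when $n\ge5$.

**Our work.** We assume that the diffusion is uniformly elliptic with smooth bounded coefficients, that $B$ is smooth away from $0$, and that the standing conditions of [14] hold; see (A1)–(A4). No convexity, symmetry, or smallness of the costs is needed. Theorem 5.1 shows that, in every dimension $n\ge2$ and for a residual set of smooth running costs,

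- $\partial\mathcal C$ is a $C^\infty$ hypersurface;
- the optimal impulse is unique and is a $C^\infty$ function of the state;
- the value function is $C^\infty$ up to $\partial\mathcal C$ from both sides.

The proof rests on Theorem 4.1, a generic regularity theorem for obstacle problems with smooth variable coefficients. It gives Schaeffer's conjecture in every dimension, with genericity meant with respect to the obstacle or the right-hand side in the $C^\infty$ topology (Corollary 4.2).

The proofs in [18, 7] follow a single monotone family of solutions. We give up monotonicity and use a number of parameters that grows with $n$. Take two solutions with singular points, and move both points to the origin. At each small scale, the difference of the solutions resembles a harmonic function outside a cone. A slowly decaying harmonic that dominates at one scale then dominates at all smaller scales, which is incompatible with both points being singular. This imposes $n+1$ conditions, while the singular point has only $n$ coordinates. At the most degenerate singular points it imposes $2n$ conditions, while the point and its tangent plane have $2n-1$ coordinates.

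## 2. Formulation and assumptions.

### 2.1. Model formulation.

A control is admissible if the $\tau_i$ are stopping times of the Brownian filtration that increase to infinity, and each $\xi_i$ is $\mathcal F_{\tau_i}$-measurable. Let $u=u_f$ be the infimum of (1.2) over admissible controls. With $A=\frac12\sigma\sigma^{\mathsf T}$, put

$$\mathcal L\phi=-\operatorname{tr}(AD^2\phi)-\mu\cdot\nabla\phi+r\phi,\qquad \mathcal M\phi(x)=\inf_{\xi\in\mathbb R^n}\{\phi(x+\xi)+B(\xi)\}.$$

The continuation and action regions are $\mathcal C=\{u<\mathcal Mu\}$ and $\mathcal A=\{u=\mathcal Mu\}$. An *optimal impulse* at $x\in\mathcal A$ is a minimizer $\xi$ in $\mathcal Mu(x)$, and $x+\xi$ is its *target*.

### 2.2. Assumptions and notations.

Let $C_b^\infty$ be the Fréchet space of smooth functions that are bounded together with all their derivatives. Throughout, $n\ge2$. For the impulse control problem we assume the following.

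**(A1)** $\mu,\sigma\in C_b^\infty$, and $A$ is uniformly positive definite.

**(A2)** $f\in\mathscr F:=f_0+C_b^\infty$, where $f_0\ge0$ is a fixed smooth Lipschitz function. The space $\mathscr F$ carries the topology of $C_b^\infty$.

**(A3)** $B\in C^\infty(\mathbb R^n\setminus\{0\})$, $K:=\inf B>0$, $B(\xi)\to\infty$ as $|\xi|\to\infty$, and
$$B(\xi_1)+B(\xi_2)\ge B(\xi_1+\xi_2)+K.$$

**(A4)** $r>2C_\mu+C_\sigma^2$, where $C_\mu$ and $C_\sigma$ are the Lipschitz constants of $\mu$ and $\sigma$.

For example, the fixed plus proportional cost $B(\xi)=K+k|\xi|$, with $k>0$, satisfies (A3).

We write $\mathbb B_\rho$ for the ball of radius $\rho$ about $0$, and $\|d\|_\rho$ for the root mean square of $d$ on $\mathbb B_\rho$. We set $\Pi=\{y_n=0\}$. The words *even* and *odd*, applied to functions, refer to reflection in $\Pi$. Capacity means $H^1$ capacity, and "q.e." means outside a set of zero capacity.

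### 2.3. Preliminary results.

**PROPOSITION 2.1** ([14, Lemma 2.1, Proposition 2, Theorems 3.2 and 4.2]; see also [6]). *The functions $u$ and $\mathcal Mu$ are Lipschitz and bounded below. Moreover $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$, $\mathcal Lu\in L^\infty_{\rm loc}$, and*

$$\max(\mathcal Lu-f,\ u-\mathcal Mu)=0. \tag{HJB}$$

*An optimal impulse exists at every point of $\mathcal A$.*

By interior elliptic regularity, $u$ is smooth in $\mathcal C$. Subadditivity gives $\mathcal Mu(x)\le\mathcal Mu(y)+B(y-x)-K$. Hence, as in [14, Proposition 2],

$$u(y)+B(y-x)\le\mathcal Mu(x)+\varepsilon\quad\Longrightarrow\quad(\mathcal Mu-u)(y)\ge K-\varepsilon. \tag{2.1}$$

Thus nearly optimal impulses at points near $\mathcal A$ are bounded away from zero. By coercivity of $B$, they are also locally bounded.

We next recall the problem with a prescribed obstacle $\psi$:

$$\max(\mathcal LU_g-f-g,\ U_g-\psi)=0\quad\text{in }\Omega,\qquad g\in C_b^\infty. \tag{2.2}$$

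Here (A1) is assumed, and two settings are allowed.

- $\Omega=\mathbb R^n$, $r>0$, $f$ is smooth, $f$ and $\psi$ are Lipschitz, and $U_g$ is the viscosity solution of linear growth.
- $\Omega$ is a bounded smooth domain, $r\ge0$, $f,\psi\in C^\infty(\overline\Omega)$, and $U_g$ has fixed continuous boundary values strictly below $\psi$.

Put $w_g=\psi-U_g\ge0$. The difference $w_g-w_{g'}$ is bounded and vanishes on $\partial\Omega$. On the set where it is positive, it satisfies $\mathcal L(w_g-w_{g'})\le g'-g$. Therefore $w_g$ is nonincreasing in $g$, and

$$|w_g-w_{g'}|\le G|g-g'|\le C\|g-g'\|_\infty, \tag{2.3}$$

where $G$ is the Green operator of $\mathcal L$. For $\varphi\in C_c^\infty(\Omega)$, the maximum principle also gives

$$\sup_\Omega|w_g-w_{g'}|\le\sup_{\operatorname{supp}\varphi}|w_g-w_{g'}|+C\|g-g'-\varphi\|_\infty. \tag{2.4}$$

Where $\psi$ is smooth, set $h=f-\mathcal L\psi$ and $L=-\mathcal L$. There $w_g\in C^{1,1}_{\rm loc}$, with bounds locally uniform in $g$, and

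$$Lw_g=(h+g)\mathbf 1_{\{w_g>0\}}\le h+g. \tag{2.5}$$

Let $x\in\partial\{w_g>0\}$ satisfy $(h+g)(x)>0$, and let $TT^{\mathsf T}=A(x)$. The *normalized solution* is

$$\tilde w(y)=\frac{w_g(x+Ty)}{(h+g)(x)}. \tag{2.6}$$

It solves $\tilde L\tilde w=\tilde h\mathbf 1_{\{\tilde w>0\}}$, where $\tilde h(0)=1$ and the principal matrix $\tilde A$ of $\tilde L$ satisfies $\tilde A(0)=I$.

**PROPOSITION 2.2** ([3, 4, 16, 18]; for variable coefficients, [9]).

(1) *As $\rho\to0$, $\rho^{-2}\tilde w(\rho\,\cdot)$ converges in $C^1_{\rm loc}$. The limit is either $\frac12(e\cdot y)_+^2$ with $|e|=1$, or a quadratic form $p\ge0$ with $\Delta p=1$. The point $x$ is called regular in the first case and singular in the second.*

(2) *Near a regular point, the free boundary is a $C^\infty$ hypersurface. The function $w_g$ vanishes on one side, and is positive and smooth up to the boundary on the other.*

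(3) *Suppose that solutions converge uniformly, and that their right-hand sides converge smoothly to a positive limit. Then a limit of singular points is singular.*

(4) *At a singular point, for each quadratic form $p'\ge0$ with $\Delta p'=1$, the function*
$$\rho\mapsto\int_{\partial\mathbb B_1}\big(\rho^{-2}\tilde w(\rho y)-p'\big)^2+C\rho^{1/2}$$
*is nondecreasing for small $\rho$. The constants are locally uniform in $(g,x)$.*

Part (3) is the upper semicontinuity of the Weiss density, and (4) is Monneau's formula. To apply [9], move the lower-order terms to the right-hand side, which stays Lipschitz and positive near $x$.

We call $w_g$ *regular on a set $F$* if $h+g>0$ on $F\cap\{w_g=0\}$ and $F$ contains no singular point.

## 3. Flat singular points.

Fix an open set $O\Subset\Omega$ such that $\psi$ is smooth and $h>0$ near $\overline O$, and a compact set $F\subset O$. Let $\mathcal X$ be the separable Fréchet space of smooth functions supported in $\overline O$. We take $g$ in the open set

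$$\mathcal X_0=\{g\in\mathcal X:\ 2\|g\|_\infty<\textstyle\inf_Oh\}.$$

A singular point $x\in F$ is *flat* if $p$ has rank one. With $T=A(x)^{1/2}$, we then have $p=\frac12(\nu\cdot y)^2$ for some $\nu$ in the closed upper hemisphere. Fix a smooth map $\nu\mapsto R_\nu$ from this hemisphere to the orthogonal matrices, with $R_\nu e_n=\nu$. At flat points we use $T=A(x)^{1/2}R_\nu$, so that $p=y_n^2/2$.

This section adapts to variable coefficients the frequency method of Figalli and Serra [8] and its higher-order versions in [7, 11].

### 3.1. The frequency.

Put $\Lambda=n+3$. Let $\gamma(y')$ be a polynomial whose terms have degrees between $2$ and $\Lambda$. Flatten its graph by the map

$$\Phi(z)=(z',\gamma(z'))+z_n\,\tilde A(z',\gamma(z'))\,(-\nabla\gamma(z'),1)^{\mathsf T}=z+O(|z|^2).$$

Hats denote objects in the coordinates $z$. By construction, $\hat A(0)=I$, and $\hat A_{in}=0$ on $\Pi$ for $i<n$.

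Solving recursively for the coefficients, we obtain a smooth function

$$P=\sum_{i=2}^{\Lambda+1}c_i(z')z_n^i,\qquad c_2(0)=\tfrac12,\qquad \hat LP=\hat h+O(|z_n|^\Lambda).$$

Set $v=\hat w-P$ and $\theta=\hat h\mathbf 1_{\{\hat w=0\}}$. Then

$$\hat Lv=-\theta+O(|z|^\Lambda). \tag{3.1}$$

With $\beta=\hat Az\cdot z/|z|^2$, define

$$\mathsf H(\rho)=\rho^{1-n}\int_{\partial\mathbb B_\rho}\beta v^2+\rho^{2\Lambda},\qquad v_\rho=\frac{v(\rho\,\cdot)}{\sqrt{\mathsf H(\rho)}},\qquad\theta_\rho=\frac{\rho^2\theta(\rho\,\cdot)}{\sqrt{\mathsf H(\rho)}}.$$

These objects depend on $\omega=(g,x,\nu,\gamma)$. All radii below are small.

**LEMMA 3.1** (frequency). *There is a number $\lambda=\lambda(\omega)\in[2,\Lambda]$ with the following properties.*

(1) *$\log\mathsf H(\rho)/\log\rho\to2\lambda$ as $\rho\to0$. Also $\mathsf H(t)\le C(t/\rho)^{2\lambda}\mathsf H(\rho)$ for $t\le\rho$, locally uniformly in $\omega$.*

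(2) *Suppose $\omega_j\to\omega$, $\lambda(\omega_j)\to\lambda$, and $\rho_j\to0$. Let $v_j$ be the function $v_{\rho_j}$ belonging to $\omega_j$. Then $(v_j)$ is bounded in $H^1_{\rm loc}(\mathbb R^n)$. If $\lambda<\Lambda$, then $\rho_j^{2\Lambda}=o(\mathsf H_j(\rho_j))$, and every weak limit $q$ of $(v_j)$ is $\lambda$-homogeneous with $\int_{\partial\mathbb B_1}q^2=1$.*

The proof is in Appendix A. From now on, convergence and nearness of the tuples $\omega$ include convergence and nearness of their frequencies.

### 3.2. Blow-ups.

A *Signorini solution* is a continuous superharmonic function $q\in H^1_{\rm loc}(\mathbb R^n)$ that is nonnegative on $\Pi$ and harmonic outside $Z(q)=\Pi\cap\{q=0\}$.

**LEMMA 3.2.** (1) *Fix $R$. For tuples near $\omega$ and small $\rho$, we have in $\mathbb B_R$*

$$\|v_\rho\|_{H^1}+\|v_\rho\|_\infty+\|\theta_\rho\|_{L^1}\le C,\qquad |z_n|\le C\rho^{-2}\sqrt{\mathsf H(\rho)}\ \text{ wherever }\hat w(\rho z)=0. \tag{3.2}$$

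(2) *In Lemma 3.1(2), let $\lambda<\Lambda$. Along a subsequence, $v_j$ converges locally uniformly to a Signorini solution $q$, and $\theta_j\to-\Delta q$ strongly in $H^{-1}_{\rm loc}$. Every compact set disjoint from $Z(q)$ is eventually disjoint from the rescaled contact sets.*

*Proof.* (1) The $H^1$ bound follows from Lemma 3.1(2). Testing (3.1) with a cutoff bounds $\theta_\rho$ in $L^1$. Since $\theta\ge0$ vanishes where $v>0$, both $v_\rho^+$ and $v_\rho^-$ are subsolutions up to a bounded error. Hence they are locally bounded.

As $v_\rho^-=0$ on $\Pi$, a barrier in half-balls gives $v_\rho\ge-C|z_n|$. On the contact set, $v_\rho$ equals $-P(\rho z)/\sqrt{\mathsf H(\rho)}$, and $P$ is comparable to $z_n^2$. This gives the second bound in (3.2).

(2) Each $v_j$ solves an obstacle problem with the obstacle
$$\max\Big\{-P(\rho_jz)/\sqrt{\mathsf H_j(\rho_j)},\ -C|z_n|\Big\}.$$
These obstacles are uniformly Lipschitz. Thus the $v_j$ are locally equicontinuous, by Harnack's inequality at contact points and interior estimates elsewhere (cf. [4]).

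For the limiting tuple, $\mathsf H(\rho)=o(\rho^4)$. Lemma 3.1(1) then gives $\mathsf H_j(\rho_j)=o(\rho_j^4)$. By (3.2), the contact sets accumulate only on $\Pi$. Since $\hat w\ge v$, they do not accumulate where $q>0$. Hence $q$ is a Signorini solution.

Finally, test the equation for $v_j$ with a cutoff times $v_j-q$. Uniform convergence and the $L^1$ bound give $v_j\to q$ strongly in $H^1_{\rm loc}$. The convergence of $\theta_j$ follows. ∎

For a closed cone $Z\subset\Pi$, let $0\le\kappa_1(Z)\le\kappa_2(Z)\le\cdots$ be the numbers for which $\kappa_i(\kappa_i+n-2)$ are the Dirichlet eigenvalues of $\partial\mathbb B_1\setminus Z$. Let $Y_i$ be the $\kappa_i$-homogeneous extensions of an orthonormal basis of eigenfunctions.

Suppose $d\in L^2(\mathbb B_1)\cap H^1_{\rm loc}(\mathbb B_1)$ is harmonic outside $Z$ and vanishes q.e. on $Z$. Expanding $d$ in the $Y_i$ gives

$$\|d\|_t^2=\sum_ib_it^{2\kappa_i},\qquad b_i\ge0,\quad 0<t\le1. \tag{3.3}$$

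**LEMMA 3.3** (contact cones). *Let $q\ne0$ be a $\lambda$-homogeneous Signorini solution with $\lambda\ge2$.*

(1) *The odd part of $q$ is a harmonic polynomial. If $\lambda\in2\mathbb Z$, then $q$ is harmonic. If $q$ is even and $\lambda\notin2\mathbb Z$, then $\Delta q\ne0$.*

(2) *Let $q$ be even. Then $Z(q)\setminus\operatorname{supp}\Delta q$ has zero capacity. An $H^1_{\rm loc}$ function that vanishes $\Delta q$-a.e. vanishes q.e. on $Z(q)$.*

(3) *We have $\kappa_{2n}(Z(q))\le2$. If $\lambda>2$, there is $\kappa\in(2,\min\{\lambda,3\})$, depending only on $n$ and $\lambda$, such that $\kappa\ne\kappa_i(Z(q))$ for all $i$ and all even $q$.*

*Proof.* (1) The first assertion is the reflection principle. For $\lambda\in2\mathbb Z$ we argue as in [13]. Let $Y$ be the even harmonic polynomial equal to $|z'|^\lambda$ on $\Pi$. Green's formula gives $\int_{\mathbb B_1}Y\Delta q=0$, so $\Delta q=0$.

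If $q$ is even and harmonic and $\lambda\notin2\mathbb Z$, then $q$ is a polynomial of odd degree. Being nonnegative on $\Pi$, it vanishes there, and so $q=0$.

(2) By Focardi and Spadaro [10], the relative boundary of $Z(q)$ in $\Pi$ has locally finite $\mathcal H^{n-2}$ measure. It therefore has zero capacity. On the relative interior of $Z(q)$, the measure $-\Delta q$ has an analytic density with respect to $\mathcal H^{n-1}$. By unique continuation, this density is positive a.e. Both assertions follow.

(3) Each hemisphere has one Dirichlet eigenfunction of homogeneity $1$ and $n-1$ of homogeneity $2$. By domain monotonicity, $\kappa_{2n}(Z(q))\le\kappa_{2n}(\Pi)=2$.

If $\lambda\in2\mathbb Z$ and $q$ is even, then $Z(q)$ has zero capacity. All $\kappa_i$ are then integers, and $\kappa=5/2$ works.

If $\lambda\notin2\mathbb Z$, we show that $\inf_q\kappa_{2n+1}(Z(q))>2$, which suffices. The normalized even solutions form a compact set in $C^1$ of the closed upper half-ball [19, Chapter 9]. By (1), each has $\partial_nq<0$ somewhere on $\Pi$. So the contact sets of all solutions near a given one contain a fixed closed cone $Z_0$ with interior in $\Pi$. By compactness and monotonicity, it is enough to show $\kappa_{2n+1}(Z_0)>2$.

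The odd eigenfunctions for $Z_0$ are the odd spherical harmonics, and exactly $n$ of these have degree at most $2$. Suppose there were $n+1$ even eigenfunctions of homogeneity at most $2$. Some nonzero combination of them would be orthogonal to $1,z_1,\dots,z_{n-1}$. By its Rayleigh quotient, it would be an even spherical harmonic of degree $2$. It would vanish on $Z_0$, hence on $\Pi$, hence identically. This is a contradiction. ∎

### 3.3. Choice of the reference surface.

**LEMMA 3.4.** (1) *Always $\lambda>2$.*

(2) *At every flat point one can choose $\gamma$ so that the resulting tuples, called adapted, have the following property. Let $\omega_j\to\omega$ be adapted, with $\lambda(\omega)<\Lambda$. If $\lambda(\omega)$ is an integer, assume $\lambda(\omega_j)=\lambda(\omega)$. Then all limits $q$ in Lemma 3.2(2) are even.*

*Proof.* (1) We follow [8]. Suppose $\lambda=2$. A blow-up $q$ is then a nonzero harmonic quadratic form. Put $\varepsilon_\rho=\rho^{-2}\sqrt{\mathsf H(\rho)}$, so that $\rho^{1/2}\ll\varepsilon_\rho\to0$. Along a subsequence,
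$$\rho^{-2}\tilde w(\rho\,\cdot)=p+\varepsilon_\rho(q+o(1)).$$
Proposition 2.2(4) yields $\int_{\partial\mathbb B_1}q(p-p')\ge0$. Taking $p'=\frac12(e\cdot y)^2$ gives $q(e_n)\ge q(e)$ for every unit vector $e$. Thus $q(e_n)>0$. But $q(e_i)\ge0$ for $i<n$, which contradicts $\Delta q=0$.

(2) Call $\omega$ adapted if $\lambda=\Lambda$ or $\lambda\notin\mathbb Z$. In the second case the limits are even by Lemma 3.3(1). It remains to treat an integer $\lambda=k$ with $3\le k<\Lambda$.

Fix a smooth function $\eta$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. For an odd homogeneous harmonic polynomial $Y$ of degree $k$, put $Y^*=|z|^{2-n-2k}Y$ and

$$\alpha_Y(\rho)=\int v\,\Delta\big(\eta(|z|/\rho)Y^*\big)\,dz.$$

If $v$ is replaced by a $k$-homogeneous function $q$, this integral equals $(2-n-2k)\int_{\partial\mathbb B_1}qY$.

For $t\in[\rho/2,\rho]$, test (3.1) with $\big(\eta(|z|/t)-\eta(|z|/\rho)\big)Y^*$. This function is bounded by $C\rho^{1-n-k}|z_n|$. By (3.2) and the bound $\mathsf H(\rho)\le C\rho^6$,

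$$|\alpha_Y(t)-\alpha_Y(\rho)|\le C\rho^{-2-k}\mathsf H(\rho)+C\rho^{1-k}\sqrt{\mathsf H(\rho)}\le C\rho^{1-k}\sqrt{\mathsf H(\rho)}.$$

Summing over dyadic radii with Lemma 3.1(1), we see that $\alpha_Y(0+)$ exists and that

$$|\alpha_Y(\rho)-\alpha_Y(0+)|\le C\rho^{1-k}\sqrt{\mathsf H(\rho)}. \tag{3.4}$$

Call $\omega$ adapted if $\alpha_Y(0+)=0$ for all such $Y$. For adapted tuples, (3.4) gives $|\int v_\rho\,\Delta(\eta Y^*)|\le C\rho$. Every limit $q$ is thus orthogonal to all these $Y$, and it is even by Lemma 3.3(1).

Finally, suppose $\omega$ is not adapted. Add to $\gamma$ a homogeneous polynomial $Q(y')$ of degree $k-1$. In the coordinates $y$, the resulting change in $P$ is annihilated by $\tilde L$ up to $O(|y|^\Lambda)$. On the graph of $\gamma$, its value is $O(|y|^{2k-2})$ and its $y_n$-derivative is $-Q+O(|y|^k)$. Comparing lowest-order Taylor terms shows that the change equals $-Y_Q+O(|y|^{k+1})$. Here $Y_Q$ is the odd harmonic polynomial with $\partial_nY_Q=Q$ on $\Pi$.

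The new frequency is therefore at least $k$. Every odd homogeneous harmonic polynomial of degree $k$ is some $Y_Q$, so we can choose $Q$ to make all $\alpha_Y(0+)$ vanish. The change in $\Phi$ affects only terms of order $k+1$. Either the new tuple is adapted, or its frequency is a larger integer. The procedure ends after finitely many steps. ∎

## 4. Generic regularity of the free boundary.

**THEOREM 4.1.** *Consider (2.2) in either setting. Suppose $\psi$ is smooth near a compact set $F\subset\Omega$. Then the set of $g\in C_b^\infty$ for which $w_g$ is regular on $F$ is open and dense.*

**COROLLARY 4.2** (Schaeffer's conjecture). *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and smooth. Assume (A1) and $r\ge0$, and fix $f\in C^\infty(\overline\Omega)$ and continuous boundary values. Among the obstacles $\psi\in C^\infty(\overline\Omega)$ that exceed these values on $\partial\Omega$, there is an open dense set for which the free boundary of*
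$$\max(\mathcal LU-f,\ U-\psi)=0$$
*is a compact $C^\infty$ hypersurface or is empty.*

*Proof of the corollary.* For nearby data, the contact sets lie in a fixed compact subset of $\Omega$. Adding $g$ to $f$ has the same effect on $\psi-U$ as subtracting $Gg$ from $\psi$. Apply Theorem 4.1 and Proposition 2.2(2)–(3). ∎

We prove the theorem through several lemmas, in the setting of section 3. Each singular point in $F$ has a *mark* $\omega$ of one of three types.

- **Type I.** $p$ has rank at least two. Here $\omega=(g,x)$ and $T=A(x)^{1/2}$.
- **Type II.** The point is flat, and $\omega=(g,x,\nu,\gamma)$ is adapted with $\lambda<\Lambda$.
- **Type III.** The point is flat, and $\omega=(g,x,\nu,\gamma)$ has $\lambda=\Lambda$.

We split type II into one class for each integer frequency and one class for all other frequencies. Convergence and neighborhoods are always taken within one class. Each class is a separable metric space. In type I, terms involving $\nu$ are omitted.

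### 4.1. The difference of two singular solutions.

Given two marks, let $\tilde w$ and $\tilde w'$ be their normalized solutions, and put

$$d=\tilde w-\tilde w',\qquad\mathcal R=\tilde Ld-\tilde h\big(\mathbf 1_{\{\tilde w>0\}}-\mathbf 1_{\{\tilde w'>0\}}\big). \tag{4.1}$$

**LEMMA 4.3.** *Let $\omega_j,\omega_j'\to\omega$ be marks of type I or II, and let $\rho_j\to0$ and $\delta_j>0$. Suppose that $d_j:=d(\rho_j\cdot)/\delta_j$ is bounded in $L^2(\mathbb B_R)$. Suppose also that $\rho_j^2\mathcal R(\rho_j\cdot)/\delta_j$ is uniformly bounded in $\mathbb B_R$ and converges a.e. to $e$.*

*Then $(d_j)$ is locally bounded in $\mathbb B_R$, and a subsequence converges weakly in $H^1_{\rm loc}$ to a function $d_\infty$ with the following properties.*

(1) *In type I, $\Delta d_\infty=e$.*

(2) *In type II, let $q,q'$ be blow-ups of $\omega_j,\omega'_j$ along the subsequence. If $\Delta q$ is a positive multiple of $\Delta q'$, then $\Delta d_\infty=e$ outside $Z(q)$, and $d_\infty=0$ q.e. on $Z(q)$.*

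*Proof.* The difference of indicators in (4.1) is zero or has the sign of $d$. Hence $d\,\tilde Ld\ge-|d||\mathcal R|$, which gives the local $L^\infty$ and $H^1$ bounds. The limit solves $\Delta d_\infty=e$ wherever the two contact sets do not accumulate.

(1) By Proposition 2.2(4), the quadratic rescalings of both solutions converge to the form $p$ of $\omega$. The contact sets thus accumulate only on $\{p=0\}$. This subspace has codimension at least two, so it is removable for $H^1$ solutions.

(2) The contact sets accumulate only on $Z(q)\cup Z(q')$. By Lemma 3.3(2), this union differs from $Z(q)$ by a set of zero capacity.

Next, $d^+=0$ on $\{\tilde w=0\}$. Thus $\theta_jd_j^+=0$, after a change of variables that tends smoothly to the identity. The first factor converges strongly in $H^{-1}_{\rm loc}$ and the second weakly in $H^1_{\rm loc}$. Hence $d_\infty^+=0$ $\Delta q$-a.e. In the same way, $d_\infty^-=0$ $\Delta q'$-a.e. Now apply Lemma 3.3(2). ∎

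Set $\kappa=3/2$ in type I. In type II, take $\kappa$ from Lemma 3.3(3).

**LEMMA 4.4** (slow decay persists). *Let $\omega$ be of type I or II. There are $\vartheta,\eta\in(0,1)$ and a neighborhood of $\omega$ with the following property. If two marks in this neighborhood satisfy, for some $\rho\le\eta$,*

$$\rho^2\|\mathcal R\|_{L^\infty(\mathbb B_\rho)}\le\eta\|d\|_\rho\qquad\text{and}\qquad\|d\|_{\vartheta\rho}\ge\vartheta^\kappa\|d\|_\rho,$$

*then $\|d\|_{\vartheta^2\rho}\ge\vartheta^\kappa\|d\|_{\vartheta\rho}$.*

*Proof.* In type I take $\vartheta=1/2$. In type II, consider sums $S$ of homogeneous functions with degrees in $\{3,\dots,\Lambda\}\cup\{\lambda\}$. Equivalence of norms in finite dimensions, applied on each ray, gives
$$\|S\|_t\le C_*t^{\min\{3,\lambda\}}\|S\|_1,\qquad t\le1.$$
Choose $\vartheta$ so that $C_*\vartheta^{\min\{3,\lambda\}}<\vartheta^\kappa$.

Suppose the lemma fails for pairs of marks tending to $\omega$, with $\eta_j\to0$. Apply Lemma 4.3 with $\delta_j=\|d\|_{\rho_j}$, $R=1$, and $e=0$. The limit satisfies

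$$\|d_\infty\|_1\le1,\qquad\|d_\infty\|_\vartheta\ge\vartheta^\kappa,\qquad\|d_\infty\|_{\vartheta^2}\le\vartheta^\kappa\|d_\infty\|_\vartheta. \tag{4.2}$$

*Claim.* The expansion (3.3) holds for $d_\infty$, with all $\kappa_i\ne\kappa$.

In type I this follows from Lemma 4.3(1). In type II with $\lambda\in2\mathbb Z$, it follows from Lemma 4.3(2), since $\Delta q=\Delta q'=0$.

In the remaining case, write $d=(P-P')+v-v'$ in the coordinates $y$. The first term is smooth with zero $2$-jet at the origin. Up to an error $O(|y|^{\Lambda+1})$, it is therefore a polynomial with terms of degrees $3,\dots,\Lambda$.

Rescale by $\rho_j$, and divide by the largest of $\delta_j$, $\sqrt{\mathsf H_j(\rho_j)}$, and $\sqrt{\mathsf H_j'(\rho_j)}$. The error tends to zero. The polynomials stay bounded because all other terms do. In the limit,

$$\alpha_0d_\infty=Q+\alpha q-\alpha'q',\qquad\max\{\alpha_0,\alpha,\alpha'\}=1.$$

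Here the three coefficients are nonnegative, and $Q$ is a polynomial with terms of degrees $3,\dots,\Lambda$.

If $\alpha_0>0$, the choice of $\vartheta$ contradicts (4.2). Thus $\alpha_0=0$. Comparing the singular parts of the Laplacians gives $\alpha\Delta q=\alpha'\Delta q'$. Both $\Delta q$ and $\Delta q'$ are nonzero, by Lemmas 3.4(2) and 3.3(1). Hence $\alpha,\alpha'>0$, and Lemma 4.3(2) proves the claim.

By (4.2),
$$\vartheta^{-2\kappa}\|d_\infty\|_{\vartheta^2}^2+\vartheta^{2\kappa}\|d_\infty\|_1^2\le2\|d_\infty\|_\vartheta^2.$$
In terms of (3.3), this says
$$\sum_ib_i\vartheta^{2\kappa_i}\big(\vartheta^{\kappa_i-\kappa}-\vartheta^{\kappa-\kappa_i}\big)^2\le0.$$
So $d_\infty=0$, contradicting (4.2). ∎

### 4.2. Counting parameters.

Let $m=n+1$ in type I and $m=2n$ in type II.

**PROPOSITION 4.5.** *Every mark $\omega_0$ of type I or II has a neighborhood $\mathcal N$, an $m$-dimensional space $\mathcal E\subset\mathcal X$, and a constant $C$ such that*

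$$\|\varphi\|_\infty\le C\big(|x-x'|+|\nu-\nu'|+\|g-g'-\varphi\|_{C^1}\big) \tag{4.3}$$

*for all $\omega,\omega'\in\mathcal N$ and all $\varphi\in\mathcal E$.*

*Proof.* *Step 1: sources for the limit problem.* Choose $\rho_j\to0$. In type II, arrange that the rescalings $v_{\rho_j}$ of $\omega_0$ converge to some $q$, and put $Z=Z(q)$. In type I put $Z=\emptyset$. In both cases $\kappa_m(Z)<\kappa$. Every nonzero $Y\in\operatorname{span}(Y_1,\dots,Y_m)$ thus satisfies

$$\|Y\|_\vartheta\ge\vartheta^{\kappa_m}\|Y\|_1>\vartheta^\kappa\|Y\|_1. \tag{4.4}$$

Call $S\in H^1_{\rm loc}(\mathbb R^n)$ a *response* to $\varphi$ if $\Delta S=\varphi$ outside $Z$, $S=0$ q.e. on $Z$, and $S$ is bounded. If $n\ge3$, we also require $S\to0$ at infinity.

We construct $\varphi_1,\dots,\varphi_m\in C_c^\infty(\{2<|y|<3\})$ such that

$$\|S\|_\vartheta>\vartheta^\kappa\|S\|_1\quad\text{whenever $S$ is a response to }\textstyle\sum a_i\varphi_i\text{ and }(S,a)\ne(0,0). \tag{4.5}$$

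In particular, the $\varphi_i$ will be linearly independent.

Take $\zeta\in C_c^\infty(\mathbb B_3)$ equal to $1$ near $\overline{\mathbb B}_2$. Then $\zeta Y_i$ is a response to
$$\varphi_i^0=2\nabla\zeta\cdot\nabla Y_i+Y_i\Delta\zeta\in L^2.$$

Suppose first that $n\ge3$ or that $Z$ has positive capacity. Responses are then unique and are given by the Green function of $\mathbb R^n\setminus Z$. Their restrictions to $\mathbb B_1$ depend continuously on sources in $L^2(\{2<|y|<3\})$. By (4.4), sufficiently good smooth approximations $\varphi_i$ of $\varphi_i^0$ satisfy (4.5).

Suppose next that $n=2$ and $Z$ has zero capacity. Then $Y_1$ is constant and all $Y_i$ are polynomials. Take any nonzero $\varphi_1\ge0$, and put $\varphi_i=\varphi_i^0$ for $i\ge2$. A bounded response exists only if $a_1=0$. It then equals a constant plus $\zeta\sum_{i\ge2}a_iY_i$. So (4.5) again follows from (4.4).

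*Step 2: the equation for the difference.* Let $x_0$ and $T_0$ belong to $\omega_0$. Let $\mathcal E_j$ be the span of the functions $\varphi_i(T_0^{-1}(\cdot-x_0)/\rho_j)$. For large $j$, $\mathcal E_j\subset\mathcal X$.

Suppose that the proposition fails for every such $\mathcal E_j$. Then there are marks $\omega_j,\omega_j'$, as close to $\omega_0$ as we wish, and $\varphi^{(j)}\in\mathcal E_j$ with coefficient vector $a^{(j)}$, such that

$$\varepsilon_j:=|x_j-x_j'|+|\nu_j-\nu_j'|+\|g_j-g_j'-\varphi^{(j)}\|_{C^1}<\rho_j^3|a^{(j)}|. \tag{4.6}$$

We take the marks so close that $|x_j-x_0|+|x_j'-x_0|=o(\rho_j)$. In type II we also require both rescalings at radius $\rho_j$ to converge to $q$.

The principal coefficients of the two normalized operators agree at $0$, and they differ by $O(\varepsilon_j|y|)$. The other coefficients differ by $O(\varepsilon_j)$. Also $|D^2\tilde w'|\le C$ and $|\tilde w'|+|\nabla\tilde w'|\le C|y|$. Both normalized right-hand sides equal $1$ at $0$. Consequently,

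$$\mathcal R(y)=\frac{\varphi^{(j)}(x_j+T_jy)}{(h+g_j)(x_j)}\,\mathbf 1_{\{\tilde w'>0\}}+O(\varepsilon_j|y|). \tag{4.7}$$

The first term is supported in $\{\rho_j<|y|<4\rho_j\}$. Moreover, in a fixed ball,

$$d(y)=\frac{(w_{g_j}-w_{g'_j})(x_j+T_jy)}{(h+g_j)(x_j)}+O(\varepsilon_j). \tag{4.8}$$

*Step 3: the first scale.* Put $\delta_j=\max\{\|d\|_{5\rho_j},\ \rho_j^2|a^{(j)}|\}$. Then $\varepsilon_j=o(\delta_j)$ by (4.6). Pass to a subsequence along which $\rho_j^2a^{(j)}/\delta_j$ converges.

By (4.7) and Lemma 4.3, the functions $d_j=d(\rho_j\cdot)/\delta_j$ are uniformly bounded on $\mathbb B_4$. By (2.4) and (4.8), they are uniformly bounded on balls that exhaust $\mathbb R^n$. If $n\ge3$, (2.3) and the local bound $G(x,x')\le C|x-x'|^{2-n}$ give in addition
$$|d_j(y)|\le C(1+|y|)^{2-n}+o(1).$$

By Lemma 4.3, a subsequence converges in $L^2_{\rm loc}(\mathbb R^n)$ to a response $S$ to some $\sum a_i\varphi_i$. The choice of $\delta_j$ ensures $(S,a)\ne(0,0)$. By (4.5), there is $c>0$ such that, for large $j$ in the subsequence,

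$$\|d\|_{\vartheta\rho_j}\ge\vartheta^\kappa\|d\|_{\rho_j},\qquad\|d\|_{\rho_j}\ge c\,\delta_j. \tag{4.9}$$

*Step 4: all smaller scales.* Fix such a large $j$. On $\mathbb B_{\rho_j}$, (4.7) gives $|\mathcal R|\le C\varepsilon_j|y|$. Since $\kappa<3$ and $\varepsilon_j=o(\delta_j)$, we may start from (4.9) and apply Lemma 4.4 successively at the radii $\vartheta^k\rho_j$. We obtain

$$\|d\|_{\vartheta^k\rho_j}\ge\vartheta^{k\kappa}\|d\|_{\rho_j}>0\qquad\text{for all }k\ge0.$$

In type I this contradicts $d=O(|y|^2)$. In type II, Lemma 3.1(1) and (3.2) give $d=O(|y|^s)$, where $s=\min\{3,\lambda(\omega_j),\lambda(\omega'_j)\}>\kappa$. This is again a contradiction. ∎

### 4.3. Proof of the generic regularity theorem.

**LEMMA 4.6.** *Every mark has a neighborhood whose projection to $\mathcal X_0$ is nowhere dense.*

*Proof.* *Types I and II.* Take $\mathcal N$ and $\mathcal E$ from Proposition 4.5. Inequality (4.3) persists on the closure of the set of triples $(g,x,\nu)$ coming from $\mathcal N$. Since $(x,\nu)$ ranges over a compact set, the projection $\mathcal S$ of this closure to $\mathcal X$ is closed.

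If $g,g'\in\mathcal S$ and $g-g'\in\mathcal E$, then (4.3) gives
$$\|g-g'\|_\infty\le C(|x-x'|+|\nu-\nu'|).$$
Thus each slice $\mathcal S\cap(g+\mathcal E)$ is a Lipschitz image of a subset of an $(m-1)$-dimensional manifold. It has measure zero in $g+\mathcal E$. Hence $\mathcal S$ has empty interior.

*Type III.* Here a monotone "cleaning" argument, as in [7], suffices. For marks in a small neighborhood, Lemma 3.1(1) and (3.2) give

$$|\tilde w-P\circ\Phi^{-1}|\le C|y|^\Lambda \tag{4.10}$$

in a fixed ball. This bound persists on the closure of the neighborhood, whose projection $\mathcal S$ is again closed. Since $\Lambda>4$, it shows that $\{\tilde w>0\}$ contains a ball $D$ of fixed radius with $0\in\partial D$.

Take $\chi\in\mathcal X$ with $\chi\ge0$ and $\chi=1$ near $F$. Suppose that $g$ and $g'=g-t\chi$ belong to $\mathcal S$, with $t>0$ and marked points $x,x'$. Let $w'$ denote $w_{g'}$ normalized with the same point, matrix, and factor as $\tilde w$. Then $w'\ge\tilde w$ everywhere, and $\tilde L(w'-\tilde w)\le-ct$ in $D$. Thus
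$$w'-\tilde w\ge ct\operatorname{dist}(\cdot,\partial D)\quad\text{in }D.$$

Set $S=w'-P\circ\Phi^{-1}$. By (4.10), $S\ge-C\rho^\Lambda$ on $\partial\mathbb B_\rho$, and $S\ge ct\rho-C\rho^\Lambda$ on a cap of fixed aperture. Also $\tilde LS\le C\rho^\Lambda$ in $\mathbb B_\rho$. The comparison principle yields
$$w'\ge S\ge c't\rho-C'\rho^\Lambda\quad\text{in }\mathbb B_{\rho/2}$$
for all small $\rho$.

Since $w_{g'}(x')=0$, it follows that $t\le C|x-x'|^{\Lambda-1}$ whenever $x'$ is near $x$. As $\Lambda-1>n$, the set $\mathcal S$ meets every line in the direction $\chi$ in a null set. So it has empty interior. ∎

*Proof of Theorem 4.1.* Openness follows from (2.3) and Proposition 2.2(3). For density, it suffices to approximate $g=0$.

By Sard's theorem, we may add an arbitrarily small constant to $f$ so that $0$ is a regular value of $h$ near $F$. By (2.5) and the strong maximum principle, $w_0>0$ on $\{h<0\}$. At a contact point with $h=0$, Hopf's lemma in $\{h<0\}$ would give $\nabla w_0\ne0$. This is impossible, since $w_0\ge0$ is $C^1$. Therefore $h>0$ on $F\cap\{w_0=0\}$.

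Choose a neighborhood $O$ of this set as in section 3. Replace $F$ by a compact neighborhood of the same set in $O$. For small $g$, the discarded part of $F$ contains no contact point.

Each class of marks is separable, so it is covered by countably many of the neighborhoods in Lemma 4.6. Thus the set of $g\in\mathcal X_0$ having a singular point in $F$ is meagre. By Baire's theorem, there are arbitrarily small $g$ outside it. ∎

**REMARK 1.** For $n\le4$, [7] proves more in another direction: the free boundary is smooth for almost every member of a strictly monotone family of boundary data. We do not prove that statement for $n\ge5$. Our perturbations change the right-hand side near the singular point, and they need not have a sign.

**REMARK 2.** Lemma 4.4 is a three-ball inequality of the kind used by Simon [22]. Growth rates of solutions of a linearized equation were also used by Li and Wang [17] to perturb away isolated singularities of minimal hypersurfaces. Here the singular set may have any dimension up to $n-1$. This is why we need the count of modes in Lemma 3.3(3).

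## 5. Structure of the optimal policy.

We return to the impulse control problem and write $w=\mathcal Mu-u$.

**THEOREM 5.1** (generic form of the optimal policy). *Let $n\ge2$ and assume (A1)–(A4). For every $f$ in a residual, and hence dense, subset of $\mathscr F$, the following statements hold.*

(1) *$\partial\mathcal C$ is empty or is an embedded $C^\infty$ hypersurface. Locally, $\mathcal C$ lies on one side of it and $\mathcal A$ on the other.*

(2) *Every $x\in\mathcal A$ has exactly one optimal impulse $\xi(x)$. The map $\xi$ extends smoothly to a neighborhood of $\mathcal A$.*

(3) *The function $u$ is $C^\infty$ up to $\partial\mathcal C$ from both sides. If $\mathbf n$ is a unit normal to $\partial\mathcal C$, then*

$$D^2u|_{\mathcal A}-D^2u|_{\mathcal C}=\frac{f-\mathcal L\mathcal Mu}{A\mathbf n\cdot\mathbf n}\;\mathbf n\otimes\mathbf n\ne0\quad\text{on }\partial\mathcal C. \tag{5.1}$$

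*Moreover, for each $R$, these statements hold within $\overline{\mathbb B}_R$ for all $f$ in an open dense subset of $\mathscr F$.*

The proof uses the observation of Guo and Wu that targets lie well inside $\mathcal C$. This lets us perturb the solution near the targets and near the free boundary independently.

**LEMMA 5.2** (decoupling). *Fix $f\in\mathscr F$. For small $\phi,g\in C_b^\infty$, let $U$ solve (2.2) in $\mathbb R^n$ with the obstacle $\psi=\mathcal M(u+\phi)$. There is $f'\in\mathscr F$, tending to $f$ as $(\phi,g)\to0$, whose value function $u'$ has the following properties.*

(1) *$\mathcal Mu'=\psi$.*

(2) *$u'=U$ and $f'=f+g$ on $\{w<K/2\}$. This set contains the action region of $u'$.*

(3) *$u'=u+\phi$ on $\{w>3K/4\}$. This set contains all targets of $u'$.*

*Proof.* Put $\varepsilon=\|\phi\|_\infty+\|g\|_\infty/r$, and assume $0<\varepsilon<K/20$. By comparison, $\|U-u\|_\infty\le\varepsilon$. Hence $\{U=\psi\}\subset\{w\le2\varepsilon\}$, and $\mathcal L(U-u)=g$ on $\{w>K/4\}$.

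Since $w$ is Lipschitz, there is $\chi\in C_b^\infty$ with values in $[0,1]$ that vanishes on $\{w\le K/2\}$ and equals $1$ on $\{w\ge3K/4\}$. Define

$$u'=U+\chi(u+\phi-U),\qquad f'=f+g+\mathcal L\big(\chi(u+\phi-U)\big).$$

Uniform interior estimates for $U-u$ show that $f'\to f$ in $\mathscr F$.

Both $u'$ and $u+\phi$ are within $\varepsilon$ of $u$. By (2.1), any point $x+\xi$ that is $\varepsilon$-optimal in $\mathcal Mu'(x)$ or in $\mathcal M(u+\phi)(x)$ lies in $\{w\ge K-3\varepsilon\}$. The two functions agree there, so $\mathcal Mu'=\psi$. It follows that $u'$ is a viscosity solution of (HJB) with cost $f'$, and that it has properties (1)–(3).

It remains to show that $u'=u_{f'}$. Denote these functions by $u_1,u_2$ in either order. Their difference is bounded. Suppose $M=\sup(u_1-u_2)>0$.

In the continuation region of $u_2$, we have $\mathcal L(u_1-u_2)\le0$. So $M$ is also the supremum over the action region of $u_2$. If $x$ is in that region and $y$ is a target, then
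$$(u_1-u_2)(x)\le(u_1-u_2)(y).$$
A ball of fixed radius about $y$ lies in the continuation region of $u_2$. Since $r>0$, a barrier in this ball gives $(u_1-u_2)(y)\le cM$, with $c<1$ independent of $y$. This is a contradiction. ∎

Call an optimal impulse $\xi$ at $x$ *nondegenerate* if $D^2u(x+\xi)+D^2B(\xi)$ is positive definite. Let $\mathscr G_R^0$ be the set of $f\in\mathscr F$ for which each point of $\mathcal A\cap\overline{\mathbb B}_R$ has exactly one optimal impulse, and this impulse is nondegenerate.

**LEMMA 5.3.** *The set $\mathscr G_R^0$ is open and dense. If $f\in\mathscr G_R^0$, then the minimizer and $\mathcal Mu$ are smooth on a neighborhood of $\mathcal A\cap\overline{\mathbb B}_R$. On that neighborhood, $\mathcal Mu_{f'}\to\mathcal Mu_f$ smoothly as $f'\to f$.*

*Proof.* As $f'\to f$, we have $u_{f'}\to u_f$ uniformly, and smoothly on compact subsets of $\mathcal C$. Let $f\in\mathscr G_R^0$ and $x\in\mathcal A\cap\overline{\mathbb B}_R$. By (2.1) and compactness, nearly optimal impulses for nearby costs and states are close to $\xi(x)$. The implicit function theorem now gives openness and the smoothness assertions.

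For density, fix $f\in\mathscr F$. Choose $R'$ so large that all targets reached from $\overline{\mathbb B}_R$, for costs near $f$, lie in $\mathbb B_{R'}$. Put $\mathcal Y=\{w>3K/4\}\cap\mathbb B_{R'}$ and $\bar u(y)=u(y)+a\cdot y$. For almost every $a\in\mathbb R^n$, zero is a regular value of both maps

$$\begin{aligned}\Psi_1(y,\xi)&=\nabla\bar u(y)+\nabla B(\xi),\\ \Psi_2(x,y_1,y_2)&=\bar u(y_1)+B(y_1-x)-\bar u(y_2)-B(y_2-x).\end{aligned}$$

Here $y,y_1,y_2\in\mathcal Y$, $\xi\ne0$, and the points $x,y_1,y_2$ are distinct. For $\Psi_1$ this is Sard's theorem. For $\Psi_2$ it is parametric transversality, since $\nabla_a\Psi_2=y_1-y_2\ne0$.

Take a small such $a$. Apply Lemma 5.2 with $g=0$, and with $\phi$ equal to $a\cdot y$ times a fixed cutoff that equals $1$ on $\mathbb B_{R'}$. Then $u'=\bar u$ on $\mathcal Y$.

Let $x\in\overline{\mathbb B}_R$ be an action point of $u'$, with optimal impulse $\xi$ and target $y$. For small vectors $s,t$,

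$$u'(x+s)\le\bar u(y+t)+B(\xi+t-s), \tag{5.2}$$

with equality at $s=t=0$. By smooth fit (Proposition 2.1),
$$\nabla u'(x)=-\nabla B(\xi)=\nabla\bar u(y).$$
Two distinct targets would thus give a critical zero of $\Psi_2$. Hence $\xi$ is unique.

The function $u'(\cdot+\xi)+B(\xi)-u'$ is nonnegative and vanishes at $x$. Its image under $\mathcal L$ is bounded near $x$. Harnack's inequality shows that it is $O(|s|^2)$ at $x+s$. Consequently,
$$u'(x+s)\ge u'(x)+\nabla u'(x)\cdot s-C|s|^2.$$
Together with (5.2), this shows that the quadratic form
$$D^2\bar u(y)[t,t]+D^2B(\xi)[t-s,t-s]+2C|s|^2$$
is nonnegative.

Suppose $e\ne0$ lies in the kernel of $D^2\bar u(y)+D^2B(\xi)$. The form vanishes at $(s,t)=(0,e)$, so its cross term gives $D^2B(\xi)e=0$. Then $D^2\bar u(y)e=0$ as well, and $(y,\xi)$ is a critical zero of $\Psi_1$. This contradiction proves $f'\in\mathscr G_R^0$. ∎

*Proof of Theorem 5.1.* For $f\in\mathscr G_R^0$, the function $u$ solves (2.2) with $g=0$ and $\psi=\mathcal Mu$. This obstacle is smooth near $\mathcal A\cap\overline{\mathbb B}_R$. Let $\mathscr G_R$ be the set of $f\in\mathscr G_R^0$ for which $w$ is regular on $\mathcal A\cap\overline{\mathbb B}_R$. It is open by Lemma 5.3 and Proposition 2.2(3).

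To prove density, let $f\in\mathscr G_R^0$. Choose a compact neighborhood $F$ of $\mathcal A\cap\overline{\mathbb B}_R$ near which $\psi$ is smooth. Theorem 4.1 provides arbitrarily small $g$ for which $\psi-U_g$ is regular on $F$.

Lemma 5.2, with $\phi=0$, turns each such $g$ into a running cost $f'$ close to $f$. The obstacle is unchanged, and $u_{f'}=U_g$ near the action region. For small $g$, the part of that region in $\overline{\mathbb B}_R$ lies in $F$. Thus $f'\in\mathscr G_R$.

The required residual set is $\bigcap_{R\in\mathbb N}\mathscr G_R$. Lemma 5.3 gives (2). Proposition 2.2(2) gives (1) and the smoothness in (3). Finally, $\nabla w=0$ on $\partial\mathcal C$, so $D^2w|_{\mathcal C}$ is a multiple of $\mathbf n\otimes\mathbf n$ there. Equation (2.5) determines the multiple, which gives (5.1). ∎

**REMARK 3.** The smoothness of $B$ away from $0$ is used only in Lemma 5.3. It excludes costs such as $K+\sum_ik_i|\xi_i|$, for which we make no claim. Theorem 5.1 also does not say that any particular running cost is in the generic set.

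## Appendix A. Proof of Lemma 3.1.

We use the vector field $X=\hat Az/\beta$ of Garofalo and Lin [12], the sign structure found in [8], and the truncation of [7]. We have $X\cdot z=|z|^2$ and $DX=I+O(|z|)$. Since $\hat A_{in}=0$ on $\Pi$ for $i<n$, we also have $X_n=z_n(1+O(|z|))$. Hence

$$XP=(2+O(|z|))P. \tag{A.1}$$

Write (3.1) as
$$\operatorname{div}(\hat A\nabla v)=-\theta+O(|v|+|\nabla v|+|z|^\Lambda).$$
On the contact set, $v=-P$ and $\nabla v=-\nabla P$. Define

$$\begin{aligned}
\mathsf D&=\rho^{2-n}\int_{\mathbb B_\rho}\hat A\nabla v\cdot\nabla v+\Lambda\rho^{2\Lambda},&\quad\mathsf I&=\rho^{1-n}\int_{\partial\mathbb B_\rho}\beta v\,Xv+\Lambda\rho^{2\Lambda},\\
\mathsf E&=\rho^{1-n}\int_{\partial\mathbb B_\rho}\beta(Xv)^2+\Lambda^2\rho^{2\Lambda},&\quad\mathsf M&=\rho^{2-n}\int_{\mathbb B_\rho}\theta P\ \ge0.
\end{aligned}$$

A dot denotes $\rho\,d/d\rho$. Poincaré's inequality gives $\rho^{-n}\int_{\mathbb B_\rho}v^2\le C(\mathsf D+\mathsf H)$. Differentiation, Green's formula, and Rellich's identity together with (A.1) give, respectively,

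$$\begin{aligned}\dot{\mathsf H}&=2\mathsf I+O(\rho\mathsf H),\\ \mathsf I&=\mathsf D+\mathsf M+O(\rho(\mathsf D+\mathsf H)),\\ \dot{\mathsf D}&=2\mathsf E-4\mathsf M+O(\rho(\mathsf D+\mathsf H+\mathsf M)).\end{aligned}$$

Put $N=\mathsf D/\mathsf H$, $J=\mathsf I/\mathsf H$, and

$$V=\frac{\mathsf E}{\mathsf H}-J^2=\frac1{\mathsf H}\Big(\rho^{1-n}\int_{\partial\mathbb B_\rho}\beta(Xv-Jv)^2+(\Lambda-J)^2\rho^{2\Lambda}\Big)\ge0.$$

Eliminating $\mathsf M$, we obtain

$$\dot{\mathsf H}/\mathsf H=2J+O(\rho),\qquad J\ge N-C\rho(1+N), \tag{A.2}$$

$$\dot N=2V+2(J-N)(J-2)+O\big(\rho(1+N+|J|)\big). \tag{A.3}$$

*Step 1: $N\ge2-C\rho$.* Let $\mathsf h=\rho^{-4}\mathsf H$, $\mathsf h^*(\rho)=\sup_{t\le\rho}\mathsf h(t)$, and $\mathsf W=\mathsf h\,(N-2)$. By (A.2) and (A.3),
$$\dot{\mathsf W}\ge\mathsf h\big(2(J-2)^2-C\rho(1+|J|)\big)\ge-C\rho\,\mathsf h.$$
Proposition 2.2(1) gives $\mathsf W(0+)=0$. Thus $\mathsf W\ge-C\rho\,\mathsf h^*$.

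By (A.2), $\dot{\mathsf h}\ge2\mathsf W-C\rho\,\mathsf h$ when $N\le3$, and $\dot{\mathsf h}\ge0$ when $N>3$. In either case $\dot{\mathsf h}\ge-C\rho\,\mathsf h^*$. Integration gives $\mathsf h^*\le\mathsf h+C\rho\,\mathsf h^*$, so $\mathsf h^*\le2\mathsf h$ for small $\rho$. Hence $\mathsf W\ge-C\rho\,\mathsf h$, as claimed.

*Step 2: almost monotonicity.* Write
$$(J-N)(J-2)=(J-N)^2+(J-N)(N-2).$$
Step 1, (A.2), and (A.3) yield

$$\dot N\ge2V+(J-N)^2-C\rho(1+N)^2. \tag{A.4}$$

So $(1+N)^{-1}-C\rho$ is nonincreasing, and $\lambda=N(0+)\ge2$ exists. Since $\mathsf H\ge\rho^{2\Lambda}$, (A.2) gives $\lambda\le\Lambda$.

It follows that $N\ge\lambda-C\rho$ and $J\ge\lambda-C\rho$. By (A.4), $(J-N)^2$ is integrable near $0$ with respect to $d\rho/\rho$. Integrating the first relation in (A.2) now proves (1). All constants are locally uniform in $(g,x,\nu,\gamma)$.

*Step 3: compactness.* At each fixed radius, $N$ depends continuously on $\omega$. Let $\omega_j\to\omega$ and $\lambda(\omega_j)\to\lambda$. By (A.4), for every $\varepsilon>0$ there is $\rho_\varepsilon$ such that, for large $j$,

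$$\sup_{\rho\le\rho_\varepsilon}|N_j-\lambda|+\int_0^{\rho_\varepsilon}\big(V_j+(J_j-N_j)^2\big)\frac{d\rho}\rho\le\varepsilon. \tag{A.5}$$

By (A.2), $\mathsf H_j(R\rho_j)/\mathsf H_j(\rho_j)\to R^{2\lambda}$ for every $R>0$. Together with the bound on $N_j$, this bounds $v_j$ in $H^1(\mathbb B_R)$.

Suppose $\lambda<\Lambda$, and take $\varepsilon<\Lambda-\lambda$. Integrating (A.2) from $\rho_j$ to $\rho_\varepsilon$, and using (A.5) and the Cauchy–Schwarz inequality, gives $\rho_j^{2\Lambda}=o(\mathsf H_j(\rho_j))$. By compactness of the trace, every weak limit $q$ satisfies $\int_{\partial\mathbb B_1}q^2=1$.

Finally, (A.5) and the formula for $V$ show that $z\cdot\nabla v_j-\lambda v_j\to0$ in $L^2$ on every annulus. Hence $q$ is $\lambda$-homogeneous. ∎

## REFERENCES

[1] E. Bayraktar, T. Emmerling, and J.-L. Menaldi, *On the impulse control of jump diffusions*, SIAM J. Control Optim., 51 (2013), pp. 2612–2637.

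[2] A. Bensoussan and J.-L. Lions, *Impulse Control and Quasivariational Inequalities*, Heyden & Son, Philadelphia, 1984.

[3] L. A. Caffarelli, *The regularity of free boundaries in higher dimensions*, Acta Math., 139 (1977), pp. 155–184.

[4] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl., 4 (1998), pp. 383–402.

[5] G. M. Constantinides and S. F. Richard, *Existence of optimal simple policies for discounted-cost inventory and cash management in continuous time*, Oper. Res., 26 (1978), pp. 620–636.

[6] M. H. A. Davis, X. Guo, and G. Wu, *Impulse control of multidimensional jump diffusions*, SIAM J. Control Optim., 48 (2010), pp. 5276–5293.

[7] A. Figalli, X. Ros-Oton, and J. Serra, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. Inst. Hautes Études Sci., 132 (2020), pp. 181–292.

[8] A. Figalli and J. Serra, *On the fine structure of the free boundary for the classical obstacle problem*, Invent. Math., 215 (2019), pp. 311–366.

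[9] M. Focardi, M. S. Gelli, and E. Spadaro, *Monotonicity formulas for obstacle problems with Lipschitz coefficients*, Calc. Var. Partial Differential Equations, 54 (2015), pp. 1547–1573.

[10] M. Focardi and E. Spadaro, *On the measure and the structure of the free boundary of the lower dimensional obstacle problem*, Arch. Ration. Mech. Anal., 230 (2018), pp. 125–184.

[11] F. Franceschini and W. Zatoń, *$C^\infty$ partial regularity of the singular set in the obstacle problem*, arXiv:2102.00923.

[12] N. Garofalo and F.-H. Lin, *Monotonicity properties of variational integrals, $A_p$ weights and unique continuation*, Indiana Univ. Math. J., 35 (1986), pp. 245–268.

[13] N. Garofalo and A. Petrosyan, *Some new monotonicity formulas and the singular set in the lower dimensional obstacle problem*, Invent. Math., 177 (2009), pp. 415–461.

[14] X. Guo and G. Wu, *Smooth fit principle for impulse control of multidimensional diffusion processes*, SIAM J. Control Optim., 48 (2009), pp. 594–617.

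[15] R. Jain, *The classical stochastic impulse control problem*, arXiv:1510.06317.

[16] D. Kinderlehrer and L. Nirenberg, *Regularity in free boundary problems*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 4 (1977), pp. 373–391.

[17] Y. Li and Z. Wang, *Minimal hypersurfaces for generic metrics in dimension 8*, arXiv:2205.01047.

[18] R. Monneau, *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal., 13 (2003), pp. 359–389.

[19] A. Petrosyan, H. Shahgholian, and N. Uraltseva, *Regularity of Free Boundaries in Obstacle-Type Problems*, AMS, Providence, RI, 2012.

[20] D. G. Schaeffer, *An example of generic regularity for a non-linear elliptic equation*, Arch. Ration. Mech. Anal., 57 (1974), pp. 134–141.

[21] D. G. Schaeffer, *Some examples of singularities in a free boundary*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 4 (1977), pp. 133–144.

[22] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math. (2), 118 (1983), pp. 525–571.
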